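# Unfold/Fold Transformation Decides Every Decidable Extension of WSkS by a Deterministic Linear Logic Program

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the Weak Monadic Second Order theory of $k$ successors (WSkS) by relations on trees defined by a logic program. The program is assumed to be structurally recursive, deterministic (no two heads unify), and linear (no variable is repeated within a head or within a body). We prove that the extended theory is decidable iff a graph attached to a normal form of the program has bounded degree and bounded tree-width, and iff one fixed unfold/fold strategy, applied to that normal form, terminates on every formula. A single algorithm, given the program and a formula, synthesizes a terminating definite program for the formula whenever the theory is decidable. As applications, we show that every deterministic rational relation which is not synchronous makes WS1S undecidable, and that finitely many finite state tree automorphisms keep WSkS decidable iff they generate a finite group.

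## 1 Introduction

The theory WSkS is decidable [19], but small extensions of it need not be. Undecidability results from adding the function $x\mapsto 2x$ to WS1S [16], or the equal level predicate to WS2S [11]. On the other hand, the relation between a binary tree and its mirror image is not definable in WS2S, and yet it can safely be added. Each of these relations is defined by a few Horn clauses.

Fioravanti, Pettorossi, and Proietti [8] gave an unfold/fold strategy which turns WS1S formulas into terminating definite programs, and thereby decides WS1S. They left WSkS for future work. Their argument in favour of transformation, as against automata, is that it combines with other ways of reasoning about logic programs. This suggests a question: if formulas may use predicates defined by a program, how much of what is decidable can be decided by unfolding and folding?

We answer this question for *deterministic linear* programs, defined in Section 2. They include concatenation, addition, doubling, mirror image, and all deterministic multitape automata. Their predicates may permute subtrees, consume arguments at different speeds, and leave an argument unread for arbitrarily long. Our results are as follows.

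(1) We give an unfold/fold strategy which terminates on every formula, provided that the *call graph* of the program has bounded degree and bounded tree-width (Theorem 2). This needs only structural recursion, and it covers WSkS itself.

(2) Every deterministic linear program has a *split form* which defines the same relations. The extension of WSkS by these relations is decidable iff the split form satisfies the condition in (1), iff the strategy terminates on it for every formula, and iff the extension is interpretable in S2S (Theorem 4).

(3) The split form need not be supplied. One algorithm, which reads a deterministic linear program and a formula, never gives a wrong answer and halts whenever the theory is decidable (Theorem 5).

(4) We classify the extensions by deterministic rational relations on words and by finite state tree automorphisms. We also show that (2) and (3) fail if either determinism or linearity is dropped (Section 7).

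## 2 The Weak Monadic Second Order Theory of a Logic Program

Fix a finite ranked alphabet $\Sigma$ of largest arity $k\ge1$, containing a constant $\mathit{nil}$ and two $k$-ary symbols $\mathtt y$ and $\mathtt n$. Let $\mathcal T$ be the set of ground terms. A *node* is a string over $\{1,\dots,k\}$, and its *depth* is its length. We view a term as a finite set of labelled nodes, and we write $t|u$ for the subterm of $t$ at node $u$. An expression is *linear* iff no variable occurs twice in it. By $[q]$ we denote the relation defined by a predicate $q$ in the least Herbrand model.

A definite program, whose predicates have positive arity, is *descending* iff in each clause:

(i) the head is linear and contains a function symbol (possibly a constant), and

(ii) the arguments of each body atom are distinct variables of the head.

A descending program is *linear* iff every body is linear. A body may still have several atoms. It is *deterministic* iff no two heads, renamed apart, unify. Descending programs terminate on ground queries, since each atom calls only smaller atoms.

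A number $e\ge 1$ is a *depth bound* for a program iff all function symbols in the arguments of its heads lie at depth less than $e$. Since heads are linear, we have:

(M) An atom with no variable at depth less than $e$ is an instance of every head with which it unifies.

**Formulas.** The program $\mathit{Base}$ contains the clauses
$$\mathit{term}(c(X_1,\dots,X_r))\leftarrow \mathit{term}(X_1)\wedge\dots\wedge \mathit{term}(X_r)\qquad(c\in\Sigma).$$
Atoms with predicate $\mathit{term}$ are *type atoms*. For $c,c'\in\Sigma$ and $d\in\{\varepsilon,1,\dots,k\}$, $\mathit{Base}$ also defines $\mathit{meet}_{c,d,c'}(X,Y)$, which says that for some node $u$, the label of $u$ in $X$ is $c$ and the label of $ud$ in $Y$ is $c'$. The case $u=\varepsilon$ is given by unit clauses, and the other cases by the clauses
$$\mathit{meet}_{c,d,c'}(g(\bar X),g'(\bar Y))\leftarrow \mathit{meet}_{c,d,c'}(X_i,Y_i).$$

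Let $P$ be a descending program sharing no predicate with $\mathit{Base}$, and let $\Pi$ be a set of its predicates, called *entry predicates*. By $\mathrm{WSkS}(P,\Pi)$ we denote the first order theory of $\mathcal T$ with the $\mathit{meet}$ relations and the relations $[p]$, $p\in\Pi$. The arguments of atomic formulas are variables. *Definable* will mean definable in this theory.

This is a presentation of WSkS extended by $\Pi$. Let a term represent the set of its nodes labelled $\mathtt y$. Then $\mathit{meet}_{\mathtt y,\varepsilon,\mathtt y}$ says that two sets intersect, which gives inclusion and singletons. The other $\mathit{meet}$ relations give the successors and the labels of a term. Conversely, a term is a tuple of finite sets of nodes, and WSkS defines the $\mathit{meet}$ relations. Thus we freely quantify over nodes and finite sets of nodes, and we use the lexicographic order of nodes.

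**Calls.** A *call* $(q;u_1,\dots,u_m)$ consists of an $m$-ary predicate and $m$ nodes. Suppose that a clause with head $q(h_1,\dots,h_m)$ has the body atom $q'(Z_1,\dots,Z_n)$. Then $(q';v_1,\dots,v_n)$ is a *successor* of the call, where $v_j=u_iw$ if $Z_j$ occurs at node $w$ of $h_i$. A call is *reachable* iff it is obtained by successor steps from some $(p;\varepsilon,\dots,\varepsilon)$ with $p\in\Pi$.

The *call graph* of $(P,\Pi)$ has all nodes as vertices. Two distinct nodes are adjacent iff one is a child of the other, or they occur together in a reachable call. A graph is *narrow* iff it has bounded degree and its finite subgraphs have bounded tree-width.

*Example 1.* Let $k=2$ and $\Sigma=\{\mathit{nil},\mathtt y,\mathtt n\}$. Mirror image is defined by the following clauses, for $c\in\{\mathtt y,\mathtt n\}$:
$$\mathit{mir}(\mathit{nil},\mathit{nil})\leftarrow\qquad\quad \mathit{mir}(c(X_1,X_2),c(Y_1,Y_2))\leftarrow \mathit{mir}(X_1,Y_2)\wedge \mathit{mir}(X_2,Y_1)$$
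The call graph is the binary tree with each node joined to its mirror image. It is narrow: take as bags a node, its parent, and their mirror images.

## 3 Translating Deterministic Programs into Split Programs

A program may traverse two arguments together although its answer does not depend on comparing them. Such a traversal creates edges of the call graph which say nothing about the theory. In this section we remove them. Throughout, $P$ is deterministic and linear.

We say that $P$ is *sequential* iff every predicate has a *selected* argument and:

(i) in each head, the selected argument has the form $c(\bar Y)$, with $\bar Y$ variables, and the other arguments are variables;

(ii) each variable of a head occurs exactly once in the body;

(iii) each predicate occurring in a body defines a nonempty relation.

**Lemma 1.** From $P$ one can compute a deterministic, linear, sequential program which defines the same relations for the predicates of $P$.

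*Proof.* Let $e$ be a depth bound. Consider the linear atoms whose function symbols all lie at depth less than $e$, and which have a variable at depth less than $e$. Up to renaming there are finitely many. Introduce a predicate for each, with the variables of the atom as arguments, and select a variable at depth less than $e$.

To get the clause for $c\in\Sigma$, replace the selected variable by $c(\bar Y)$. As long as some atom has no variable at depth less than $e$, resolve it. By (M) and determinism, at most one clause applies and no variable is instantiated. If none applies, there is no clause for $c$. Each step keeps the conjunction linear and decreases its number of function symbols. At the end, each atom is one of those for which we have a predicate.

For each variable lost on the way, add an atom $\mathit{any}(Z)$, where $\mathit{any}$ is a fresh copy of $\mathit{term}$. Finally, delete the clauses which call an empty predicate. Since bodies are linear, emptiness is decided as for context-free grammars. ∎

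In the rest of this section $P$ is sequential.

Let $R\subseteq\mathcal T^V$, where $V$ is a finite set of coordinates. A *section of $R$ on* $I\subseteq V$ is a relation obtained by giving ground values to the coordinates outside $I$. The set $I$ is *separable* in $R$ iff $R$ has finitely many sections on $I$ (compare [2, 5]). We say that $R$ is *prime* iff $V\neq\emptyset$ and no nonempty proper subset of $V$ is separable. The *factors* of $R$ are the relations obtained from $R$ by passing, zero or more times, to a section on a separable set.

If $I$ is separable, then so is $V\setminus I$, because a Boolean matrix with finitely many distinct rows has finitely many distinct columns. In that case $R$ is a Boolean combination of its sections on $I$ and on $V\setminus I$. By induction on $|V|$, every relation has finitely many factors and is a Boolean combination of its prime factors.

Let $\mathcal F$ be the finite set of prime factors of the relations $[q]$, for $q$ in $P$, up to renaming of coordinates. The next lemma shows that $\mathcal F$ is closed under one step of computation.

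**Lemma 2.** Let $R\in\mathcal F$, or let $R=[p]$ with $p\in\Pi$. There is a coordinate $X$ of $R$ such that, for every $c\in\Sigma$, the relation $R\{X/c(\bar Y)\}$ is a Boolean combination $\beta_{R,c}$ of sections of itself which belong to $\mathcal F$.

*Proof.* Consider a linear atom $A=q(t_1,\dots,t_m)$ whose arguments are variables or ground terms. Call it *admissible* iff there is a chain
$$\{1,\dots,m\}=I_0\supseteq\dots\supseteq I_l=\{i\mid t_i\text{ is a variable}\}$$
such that each $I_{a+1}$ is separable in $R_a$, where $R_a$ is the section of $[q]$ on $I_a$ given by the terms $t_i$, $i\notin I_a$. Admissible atoms define exactly the factors of the relations $[q]$.

Let $A$ be admissible. If its selected argument is a variable, replace that variable by $c(\bar Y)$. Resolve with the matching clause
$$q(h_1,\dots,h_m)\leftarrow q_1(\bar Z_1)\wedge\dots\wedge q_r(\bar Z_r),$$
if there is one, and let $A_1\wedge\dots\wedge A_r$ be the result.

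*Claim. If this conjunction is satisfiable, then each $A_j$ is admissible.*

A solution gives a ground substitution $\sigma$ for the clause which satisfies its body and agrees with the ground arguments of $A$. Let $I'_a$ be the set of variables of $\bar Z_j$ which occur in some $h_i$ with $i\in I_a$. Let $R'_a$ be the section of $[q_j]$ on $I'_a$ given by $\sigma$. Then $I'_0$ consists of all coordinates of $q_j$, and $R'_l$ is the relation defined by $A_j$.

By determinism and linearity, $\bar z\in R'_a$ iff the head of the clause is true when the variables in $I'_a$ take the values $\bar z$ and all other variables take their values in $\sigma$. In this instance of the head, the arguments outside $I_a$ are those of $A$. The variables of $I'_{a+1}$ occur in arguments in $I_{a+1}$, and those of $I'_a\setminus I'_{a+1}$ occur in arguments in $I_a\setminus I_{a+1}$. Hence every section of $R'_a$ on $I'_{a+1}$ is the inverse image, under one fixed map, of a section of $R_a$ on $I_{a+1}$. There are finitely many of these, and the claim follows.

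The lemma is trivial if $R$ is empty. Otherwise $R$ is defined by an admissible atom whose selected argument is a variable. For $R=[p]$ this is clear. For $R\in\mathcal F$, take an admissible atom for $R$ with the fewest function symbols. If its selected argument were ground, the claim would express $R$ as a conjunction of smaller admissible atoms with disjoint variables. Since $R$ is prime, one of them would contain all the variables and define $R$, contradicting minimality.

Let $X$ be the selected variable. By the claim, $R\{X/c(\bar Y)\}$ is either empty or a satisfiable conjunction of admissible atoms with disjoint variables. Each conjunct is a section of this conjunction. Each is also a Boolean combination of its prime factors, which are again sections and belong to $\mathcal F$. ∎

The *split form* $P^\flat$ has the predicates of $\Pi$, and two predicates $R^+$ and $R^-$ for each $R\in\mathcal F$. For each disjunct of the disjunctive normal form of $\beta_{R,c}$ it has a clause with head $R^+(\dots,c(\bar Y),\dots)$. The body is that disjunct, with $S^+$ written for $S$ and $S^-$ for $\neg S$. The clauses for $R^-$ are obtained in the same way from $\neg\beta_{R,c}$, and those for $p\in\Pi$ from $\beta_{[p],c}$.

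The program $P^\flat$ is descending. By induction on the size of the arguments, $R^+$ defines $R$, $R^-$ defines its complement, and each $p\in\Pi$ keeps its meaning. We do not claim that $P^\flat$ is computable from $P$. Theorem 5 will make this unnecessary.

A *context* for $p\in\Pi$ is a linear tuple $C$ of terms, one for each argument of $p$. Its variables $X_1,\dots,X_m$ are called *holes*. We put
$$p\circ C=\{\bar t\in\mathcal T^m\mid C\{\bar X/\bar t\}\in[p]\}.$$
A relation $R$ is *realized at* $(u_1,\dots,u_m)$ iff $R=p\circ C$ for some $p\in\Pi$ and some context $C$ in which each $X_i$ occurs at node $u_i$ of its component.

**Lemma 3.** Suppose that $R\in\mathcal F$ is realized at $\bar u$, and that $(S^\pm;\bar v)$ is a successor of $(R^\pm;\bar u)$ in $P^\flat$. Then $S$ is realized at $\bar v$. Moreover, $S$ is realized at $\bar v$ for every reachable call $(S^\pm;\bar v)$.

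*Proof.* In the context realizing $R$, replace the hole $X$ of Lemma 2 by $c(\bar Y)$. Then substitute the ground terms which give the section $S$. The same argument applies to $[p]$, which is realized at $(\varepsilon,\dots,\varepsilon)$. The second assertion follows by induction. ∎

## 4 The Transformation Rules

We use the four rules of [8], in the following form.

**R1. Definition.** Introduce a clause $\mathit{new}(\bar X)\leftarrow B$, where $\mathit{new}$ is a fresh predicate and $\bar X$ are distinct variables of the conjunction $B$.

**R2. Unfolding.** To unfold a positive literal, resolve it with all clauses. To unfold $\neg A$, where $A$ is an instance of every head with which it unifies, replace it by $\neg(B_1\vee\dots\vee B_r)$. Here the $B_j$ are the corresponding instances of the bodies, which must introduce no new variables. Then form one clause for each disjunct of the disjunctive normal form.

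**R3. Folding.** Replace a variant of the body of a definition by the corresponding variant of its head. The variables which thereby disappear must occur nowhere else in the clause.

**R4. Propositional Simplification.** If a nullary predicate depends only on nullary predicates, compute its truth value. Replace its clauses by a unit clause if it is true, and delete them otherwise.

We will prove directly that our use of these rules is correct.

## 5 The Unfold/Fold Synthesis Method

In this section $Q$ is any descending program, with entry predicates $\Pi$. Let $\varphi$ be a formula of $\mathrm{WSkS}(Q,\Pi)$, written with $\neg$, $\wedge$, and $\exists$.

As in [8], we first apply a Lloyd-Topor transformation. For each subformula $\psi$, with free variables $\bar X$, we form a definition with head $f_\psi(\bar X)$. Its body has one type atom for each variable of the clause, together with:

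- $\psi$, if $\psi$ is atomic;
- $\neg f_\chi(\dots)$, if $\psi$ is $\neg\chi$;
- $f_\chi(\dots)\wedge f_{\chi'}(\dots)$, if $\psi$ is $\chi\wedge\chi'$;
- $f_\chi(\dots)$, if $\psi$ is $\exists Y\chi$.

We list these definitions as $D_1,\dots,D_s$, subformulas first. From now on, *literal* means a literal other than a type atom. The *blocks* of a body are the connected components of its conjuncts under sharing of variables.

---

**The Unfold/Fold Transformation Strategy.**

*Input:* $Q$ and $D_1,\dots,D_s$.

*Output:* the clauses for $f_\varphi$ and for the predicates on which it depends.

$\mathit{TransfP}:=Q\cup\mathit{Base}$;

**for** $i=1,\dots,s$ **do**

Let $e$ be a depth bound for $\mathit{TransfP}$; $\ \mathit{Defs}:=\{D_i\}$; $\ \mathit{InDefs}:=\{D_i\}$;

**while** $\mathit{InDefs}\ne\emptyset$ **do** remove a definition $D$ from $\mathit{InDefs}$ and perform the following *round*.

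(1) *Unfolding.*

- (a) Unfold each type atom of $D$ once. *Mark* all occurrences of function symbols in the resulting bodies.
- (b) While some body has a literal $L$ with a marked symbol, do the following. Unfold type atoms of variables occurring in $L$ at depth less than $e$, until there is no such variable. Leave the new symbols unmarked. Then unfold $L$.
- (c) Unfold ground literals until none is left, and delete repeated literals.

(2) *Definition-Folding.* In each resulting clause, fold every block $B$ by a definition $\mathit{new}(\bar X)\leftarrow B$, where $\bar X$ are the variables of $B$ which occur in the head of the clause. If $\mathit{Defs}$ has such a definition, up to renaming and reordering, use it. Otherwise add one to $\mathit{Defs}$ and to $\mathit{InDefs}$. Add the folded clauses to $\mathit{TransfP}$.

**end while**

Apply R4 to the new nullary predicates, and unfold their occurrences in bodies.

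**end for**

---

By (M), every unfolding of a negative literal is permitted, and variables are instantiated only through type atoms. Each variable of a clause being unfolded has exactly one type atom.

*Example 2.* With the program of Example 1, consider the definition

1. $\mathit{sym}(X)\leftarrow \mathit{term}(X)\wedge \mathit{mir}(X,X)$

Its round introduces

2. $\mathit{new}(X,Y)\leftarrow \mathit{term}(X)\wedge \mathit{term}(Y)\wedge \mathit{mir}(X,Y)\wedge \mathit{mir}(Y,X)$

In the round for clause 2, each nonempty body has two blocks, and both are variants of the body of clause 2. The result is:

3. $\mathit{sym}(\mathit{nil})\leftarrow$
4. $\mathit{sym}(c(X_1,X_2))\leftarrow \mathit{new}(X_1,X_2)$
5. $\mathit{new}(\mathit{nil},\mathit{nil})\leftarrow$
6. $\mathit{new}(c(X_1,X_2),c(Y_1,Y_2))\leftarrow \mathit{new}(X_1,Y_2)\wedge \mathit{new}(X_2,Y_1)$

**Theorem 1 (Correctness).** Suppose that the strategy terminates. If $\varphi$ has free variables, the output is a linear descending program in which $f_\varphi$ defines $\varphi$. If $\varphi$ is closed, the output is $\{f_\varphi\leftarrow\}$ when $\varphi$ is true, and is empty otherwise.

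*Proof.* We consider one iteration of the **for** loop, assuming the earlier ones correct. Step (1a) puts a function symbol into each argument of the head, and unfolding type atoms keeps the head linear. Distinct blocks have disjoint variables. So, once nullary atoms are removed, the new clauses of positive arity are descending and linear.

Interpret each new predicate by the body of its definition, with the variables absent from the head existentially quantified. Unfolding preserves the solutions of a body, and existential quantifiers distribute over blocks. Hence this interpretation is a model of the new clauses.

Conversely, take a ground solution of the body of a definition. It yields a solution of one of the unfolded clauses, and thus of each of its blocks. By (1a), the variables of a block take as values disjoint proper subterms of the original solution. By induction on the total size of a solution, the corresponding instance of the head is in the least model. Finally, propositional simplification preserves the least model. ∎

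For termination we need a property of narrow graphs. Its proof uses the standard bramble of crosses in a grid (see [18]).

**Lemma 4.** For every narrow graph there is a number $b$ with the following property. Let $A_0,\dots,A_n$ be pairwise disjoint, finite, connected sets of vertices. Suppose that $A_0$ is a clique and that every vertex of $A_{j+1}$ has a neighbour in $A_j$, for $j<n$. Then $|A_n|\le b$.

*Proof.* Let $\Delta\ge1$ bound the degree, let $w$ bound the tree-width, and put $h=w+2$. Let $\pi$ map each vertex of $A_{j+1}$ to a neighbour in $A_j$. This map is at most $\Delta$-to-one. So if $n<h$, then $|A_n|\le(\Delta+1)\Delta^h$.

Suppose that $n\ge h$ and $|A_n|\ge h\Delta^h$. Then some $h$ vertices of $A_n$ have distinct images under $\pi^h$. Following $\pi$ from them gives $h$ disjoint paths, each meeting all of $A_{n-h},\dots,A_n$.

Call the union of one of these paths and one of these sets a *cross*. Crosses are connected and pairwise intersecting. Take a tree decomposition of width at most $w$ of the subgraph induced by their union. By the Helly property of subtrees, some bag meets every cross. But a bag has fewer than $h$ vertices, so it misses one path and one set, and hence a cross. This is a contradiction. ∎

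For a graph $G$, let $G^{c,n}$ have the vertices $(a,u)$, with $1\le a\le n$ and $u$ in $G$. Distinct vertices $(a,u)$ and $(a',u')$ are adjacent iff $u$ and $u'$ are at distance at most $c$. If $G$ is narrow, so is $G^{c,n}$. Indeed, in a tree decomposition of a sufficiently large finite part of $G$, replace each vertex of each bag by the $n$ copies of its ball of radius $c$.

**Theorem 2 (Termination).** Let $Q$ be descending. If the call graph of $(Q,\Pi)$ is narrow, then the strategy terminates for every formula of $\mathrm{WSkS}(Q,\Pi)$.

*Proof.* At the start of iteration $i$, let $G$ be the call graph of $\mathit{TransfP}$, ignoring nullary predicates. As entry predicates we take $\Pi$, the $\mathit{meet}$ predicates, and the heads of $D_1,\dots,D_{i-1}$. For $i=1$ the graph $G$ is narrow, because the reachable calls of $\mathit{meet}$ have two equal nodes. We show that if $G$ is narrow, then iteration $i$ terminates and the next call graph is narrow.

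Let $Z_1,\dots,Z_n$ be the variables of $D_i$. The case $n=0$ is immediate. Consider any sequence $E_0=D_i,E_1,E_2,\dots$ in which $E_{j+1}$ is the definition used to fold a chosen block of a clause derived in the round for $E_j$. Definitions may repeat, and we identify the body of $E_{j+1}$ with that block.

Along the sequence, $Z_1,\dots,Z_n$ are progressively instantiated. Every occurrence of a variable or function symbol in a body comes from a node $u$ of the current instance of some $Z_a$. We call $(a,u)$ its *site*. When repeated literals are deleted, the remaining copy keeps its sites. The predicate of a literal of positive arity, together with the nodes of the roots of its arguments, forms a reachable call. This holds in $E_0$, and unfolding replaces a call by some of its successors.

Let $A_j$ be the set of sites occurring in the body of $E_j$.

*The round for $E_j$ terminates.* Marked symbols have their sites in $A_j$. If an argument contains a marked symbol, its root is marked. So the call of a literal unfolded in (1b) contains the node of a site in $A_j$. As $G$ has bounded degree, there are finitely many such calls.

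Give $(q;u_1,\dots,u_m)$ the weight $\sum_a (k+1)^{-|u_a|}$. Pairwise incomparable proper descendants of a node have smaller total weight than that node, and every head contains a function symbol. So successors have smaller weight. Thus each step of (1b) replaces a literal by finitely many lighter ones, and the literals eligible for (1b) have only finitely many possible weights. Hence (1b) terminates. Step (1c) terminates because the program is descending.

*The sets $A_j$ satisfy the hypotheses of Lemma 4 in $G^{e+1,n}$.*

- $A_0=\{(a,\varepsilon)\mid 1\le a\le n\}$ is a clique.
- For $j>0$, the set $A_j$ is connected. Indeed, the sites of an argument are connected by tree edges, the roots of the arguments of a literal form a clique, and a block is connected through shared variables.
- The sets are pairwise disjoint. The round for $E_j$ instantiates all variables of $E_j$ and removes all marked symbols from the body. So all sites in $A_{j+1}$ are created during that round.
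- Each site of $A_{j+1}$ has a neighbour in $A_j$. A site created in (1a) is a child of a site of $A_j$. A site created in (1b) lies at most $e$ levels below the root of an argument of $L$. The node of that root is equal or adjacent in $G$ to the node of a marked root of $L$, whose site is in $A_j$.

Hence $|A_j|\le b$, where $b$ depends neither on $j$ nor on the sequence. So each definition has at most $b$ variables, and each argument in its body has size at most $b$. The predicates in its body were all present at the start of the iteration, and no literal is repeated. There are finitely many such definitions up to renaming. Therefore the **while** loop terminates.

Finally, a call reachable from the head of $D_i$ consists of the nodes of the head variables of some $E_j$ in such a sequence. Their sites belong to $A_j$, which is connected and has at most $b$ elements. So these nodes are at distance at most $b(e+1)$ in $G$. The next call graph is thus a subgraph of $G^{b(e+1),1}$, and it is narrow. ∎

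Taking $Q=\emptyset$, we obtain the extension to $k$ successors which was left for future work in [8].

**Corollary 1.** The strategy translates every WSkS formula into a definite program which terminates on ground queries.

## 6 Deciding Extensions of WSkS via the Unfold/Fold Proof Method

We now prove the converse of Theorem 2 for split forms. The difficulty is that formulas see only the relations in $\Pi$, and not the computations of the program. We will recover a supergraph of the call graph from these relations. First we record how to use such a graph.

**Lemma 5.** Let $\Gamma$ be a graph of bounded degree on the nodes. Call a tuple of nodes *close* iff its entries are pairwise equal or adjacent. In WSkS extended by the edge relation of $\Gamma$:

(i) one can quantify over finite sets of close $m$-tuples, for each fixed $m$;

(ii) for each predicate $q$ of a descending program, one can express that $q(T_1|u_1,\dots,T_m|u_m)$ has a *close proof*, that is, a proof tree whose calls, starting from $(q;\bar u)$, are all close.

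*Proof.* A close tuple is determined by its first node $u$ and by the lexicographic ranks of its other entries among $u$ and the neighbours of $u$. So a set of close tuples is coded by a fixed number of sets of nodes. This proves (i).

An atom of a proof tree in (ii) has the form $q'(T_{i_1}|v_1,\dots,T_{i_n}|v_n)$. It is given by $\bar v$ and one of finitely many labels $(q',i_1,\dots,i_n)$. By (i), we can assert that there is a finite set of such atoms with close tuples, containing the given atom, in which each atom matches a clause whose body atoms, at the successor nodes, are again in the set. As the program is descending, such a set exists iff there is a close proof. ∎

Formulas can also speak about contexts. The *shape* of a context records its predicate $p$ and the component in which each hole lies. A context of a given shape is coded by the nodes $u_i$ of its holes and by the ground tuple obtained by filling them with $\mathit{nil}$. A filling of the $i$-th hole is coded as $T_i|u_i$, for a term $T_i$. Inserting a filling is definable, since it copies labels without moving them. For the same reason, a formula can insert one filling into two contexts whose holes are at the same node.

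The following lemma is the main step. It uses no assumption on the program.

**Lemma 6.** Suppose that $\mathrm{WSkS}(P,\Pi)$ is decidable, and let $R$ be a prime relation of arity $m$. There is a definable set $H$ of $m$-tuples of nodes which contains every tuple at which $R$ is realized, and such that the number of tuples of $H$ containing any given node is bounded.

*Proof.* It suffices to treat contexts of one shape, with predicate $p$, and take the union over all shapes.

Let $H_r$ be the set of tuples $\bar u$ for which there is a context $C$, with holes at $\bar u$, such that $p\circ C$ and $R$ agree on all tuples of terms of height at most $r$. We call $C$ a *witness* for $\bar u$. For each fixed $r$ this is a finite list of conditions, so $H_r$ is definable. Each $H_r$ contains the tuples at which $R$ is realized by a context of our shape, and $H_0\supseteq H_1\supseteq\cdots$.

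Call $J\subseteq\{1,\dots,m\}$ *$r$-free* iff there are arbitrarily large sets of tuples of $H_r$ which agree on $J$. The family of $r$-free sets decreases with $r$, so it is constant from some $r_0$ on. If no singleton is $r_0$-free, we take $H=H_{r_0}$.

Otherwise, let $J$ be a maximal nonempty $r_0$-free set. It is a proper subset, and we may assume that $m\notin J$. By maximality there is $\Delta$ such that:

($*$) for each $i\notin J$, at most $\Delta$ tuples of $H_{r_0}$ agree on $J\cup\{i\}$.

We will construct one formula with parameters which defines every finite directed graph. Fix the number $n$ of vertices. In what follows the parameters depend on $n$, but the formulas do not.

*Step 1: choosing tuples.* Since $R$ is prime, it has infinitely many sections on $J$. Choose $r\ge r_0$ such that the restriction of $R$ to terms of height at most $r$ has $n$ distinct sections $s_1,\dots,s_n$ on $J$.

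The set $J$ is $r$-free, and balls of a fixed radius in the tree have bounded size. By ($*$), we can therefore choose $\Delta n^2$ tuples of $H_r$ which agree on $J$ and whose $i$-th entries, for each $i\notin J$, are pairwise at tree distance greater than $2r+1$.

Each chosen tuple has a lexicographic rank, at most $\Delta$, among the tuples of $H_{r_0}$ which agree with it on $J\cup\{m\}$. Keep $n^2$ tuples of equal rank. Take as parameters this rank, their common entries in $J$, and the set $U$ of their $m$-th entries. From $v\in U$, a fixed formula recovers the whole tuple $\bar u(v)$. That formula mentions $H_{r_0}$, but not $H_r$.

*Step 2: comparing sections.* For each $i$, take as a parameter the set
$$W_i=\{u_i(v)w\mid v\in U,\ |w|\le r\}.$$
A filling of the $i$-th hole at $u_i(v)$ is *small* iff all its nodes lie in $W_i$. By Step 1, this means that its height is at most $r$.

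Let $C$ have its holes at $\bar u(v)$, and let $\bar b$ be a small filling of the holes outside $J$. Let $\mathit{sec}(C,\bar b)$ be the set of small fillings $\bar a$ of the holes in $J$ such that $(\bar a,\bar b)\in p\circ C$. The holes in $J$ are at the same nodes for all $v$. Hence the equality $\mathit{sec}(C,\bar b)=\mathit{sec}(C',\bar b')$ is definable, even when $C$ and $C'$ belong to different elements of $U$.

*Step 3: choosing contexts.* Fix a witness of $\bar u(v)\in H_r$ for each $v\in U$. Take as parameters one of them, $C_0$, and a finite set $Z$ containing the nodes of all of them. Call a context $C$ with holes at $\bar u(v)$ *rich* iff every set $\mathit{sec}(C_0,\bar b_0)$ equals some set $\mathit{sec}(C,\bar b)$. Richness is definable, and all our witnesses are rich.

Finite sets of nodes are definably ordered by the least node at which they differ, and this gives a definable linear order of contexts. Let $C_v$ be the least rich context with holes at $\bar u(v)$ and all nodes in $Z$. Then $C_v$ is definable from $v$, and each of $s_1,\dots,s_n$ has the form $\mathit{sec}(C_v,\bar b)$.

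*Step 4: coding graphs.* For each $i\notin J$, small fillings at the different nodes $u_i(v)$ occupy disjoint sets of nodes. So a family $(\bar b_v)_{v\in U}$ of small fillings is coded by one finite set for each $i\notin J$ and each label in $\Sigma$. Thus every function $g:U\to\{s_1,\dots,s_n\}$ is coded, as $g(v)=\mathit{sec}(C_v,\bar b_v)$, by a fixed number of parameters. Equations $g(v)=g'(v')$ are definable by Step 2.

Given three such functions and two sets $U_0,U_1\subseteq U$, define a relation on $U_0$ by
$$\mathit{Edge}(v,v')\ \equiv\ \exists z\in U_1\,\big(g_1(z)=g_0(v)\wedge g_2(z)=g_0(v')\big).$$
Every directed graph with $n$ vertices is obtained in this way. Let $g_0$ map $U_0$ bijectively onto $\{s_1,\dots,s_n\}$, and use one element of $U_1$ for each edge.

For arbitrary values of the parameters, the same formula defines some binary relation on the finite set $U_0$. So a first order sentence about one binary relation has a finite model iff it holds in $(U_0,\mathit{Edge})$ for some parameters with $U_0\neq\emptyset$. The latter condition is a sentence of $\mathrm{WSkS}(P,\Pi)$, computable from the given one. The former is undecidable by Trakhtenbrot's theorem [21]. This contradicts our hypothesis. ∎

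**Theorem 3.** Suppose that $\mathrm{WSkS}(P,\Pi)$ is decidable, and let $\mathcal R$ be a finite set of prime relations. There is a definable narrow graph $\Gamma$ on the nodes, containing the tree edges, in which every tuple at which a member of $\mathcal R$ is realized is close.

*Proof.* Apply Lemma 6 to each member of $\mathcal R$. To the tree edges, add all pairs of distinct nodes which occur in a common tuple of one of the resulting sets. This graph $\Gamma$ is definable and has bounded degree.

By Lemma 5(i), we can decide the monadic second order theory of the finite induced subgraphs of $\Gamma$, with quantification over sets of vertices and sets of edges. By Seese's theorem [17], every class of finite graphs for which this theory is decidable has bounded tree-width. ∎

**Theorem 4 (Completeness).** Let $P$ be a deterministic linear program with entry predicates $\Pi$, and let $P^\flat$ be its split form. The following are equivalent.

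1. $\mathrm{WSkS}(P,\Pi)$ is decidable.
2. The call graph of $(P^\flat,\Pi)$ is narrow.
3. The unfold/fold strategy, applied to $P^\flat$, terminates for every formula.
4. The $k$-ary tree with the relations of $\Pi$ is interpretable in S2S, the monadic theory of the binary tree, with nodes represented by nodes and finite sets by finite sets.

When these conditions hold, the theory remains decidable if we also allow quantification over infinite sets of nodes.

*Proof.* (1) implies (2) by Lemma 3 and Theorem 3, with $\mathcal R=\mathcal F$. (2) implies (3) by Theorem 2, and (3) implies (1) by Theorem 1. S2S is decidable and expresses finiteness [14], so (4) implies both (1) and the last assertion.

It remains to derive (4) from (2). Let $\mathcal C$ be the $k$-ary tree with one relation for each predicate of $P^\flat$, consisting of its reachable calls. The Gaifman graph of $\mathcal C$ is the call graph. By Lemma 5(ii), the relations of $\Pi$ are definable in the weak monadic theory of $\mathcal C$. So it suffices to interpret $\mathcal C$.

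Some monadic sentence $\chi$ characterizes $\mathcal C$ up to isomorphism. It says that the successors form a full $k$-ary tree, that the Gaifman graph obeys the given degree bound, and that the call relations form the least family which contains the initial calls and is closed under successors. Subfamilies are quantified by the coding of Lemma 5(i), which also applies to infinite sets.

We now use three known facts.

- A countable graph has tree-width at most $w$ if all its finite subgraphs do [20].
- For each $w$ and each finite relational signature, a fixed monadic interpretation produces all countable structures of tree-width at most $w$ from labellings of the binary tree by a finite alphabet [6].
- A monadic sentence true of some such labelling is true of a regular labelling [15].

By the first two facts, some labelling produces a model of $\chi$. By the third, some regular labelling does. Regular labellings are definable in S2S, so $\mathcal C$ is interpretable in S2S. ∎

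We next remove the need to know $P^\flat$. The method guesses a program, and uses the strategy itself to prove that the guess is equivalent to $P$.

By Lemma 1, assume that $P$ is sequential. Compute a tuple $\bar w_q\in[q]$ for each predicate $q$ occurring in a body. A *certificate* consists of a descending program $Q$ with entry predicates $\Pi$ and, for each predicate $q$ of $P$, formulas of $\mathrm{WSkS}(Q,\Pi)$, one for each shape, which define a set $K_q$ of pairs $(p,C)$. The holes of $C$ correspond to the arguments of $q$. The certificate is *valid* iff the following conditions hold, where $p\circ C$ refers to the meaning of $p$ in $Q$.

(V1) For each $p\in\Pi$, we have $(p,(X_1,\dots,X_m))\in K_p$.

(V2) Let $(p,C)\in K_q$ and $c\in\Sigma$. Let $C'=C\{X/c(\bar Y)\}$, where $X$ is the selected argument of $q$.

- If $q$ has no clause for $c$, then $p\circ C'$ is empty.
- Otherwise, let the body of that clause be $q_1(\bar Z_1)\wedge\dots\wedge q_r(\bar Z_r)$. Obtain $C_j$ from $C'$ by substituting $\bar w_{q_l}$ for $\bar Z_l$, for all $l\ne j$. Then $(p,C_j)\in K_{q_j}$ for each $j$, and $p\circ C'$ is the conjunction of the relations $p\circ C_j$.

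Validity is expressed by a sentence of $\mathrm{WSkS}(Q,\Pi)$, computable from the certificate.

---

**The Unfold/Fold Proof Method.**

*Input:* a deterministic linear program $P$, entry predicates $\Pi$, and a formula $\varphi$.

Enumerate all certificates. For each of them, run the strategy on $Q$ twice, once for the validity sentence and once for $\varphi$. Interleave all these runs. As soon as, for some certificate, the first run proves validity and the second run terminates, return the output of the second run.

---

**Theorem 5.** Let $P$ be deterministic and linear. If the method halts, its output is correct for $\varphi$ in $\mathrm{WSkS}(P,\Pi)$, in the sense of Theorem 1. If $\mathrm{WSkS}(P,\Pi)$ is decidable, the method halts for every $\varphi$.

*Proof.* Take a valid certificate. By (V2) and induction on the size of $\bar t$, for all $q$ and all $(p,C)\in K_q$, we have $\bar t\in p\circ C$ iff $q(\bar t)$ holds in $P$. By (V1), the programs $P$ and $Q$ give the same meaning to $\Pi$. The first assertion now follows from Theorem 1.

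Suppose that the theory is decidable. By Theorem 4, it suffices to find a valid certificate with $Q=P^\flat$. The sets
$$K_q=\{(p,C)\mid p\circ C=[q]\}$$
satisfy (V1) and (V2). We show that they are definable.

Let $\Gamma$ be the graph of Theorem 3 for $\mathcal F$. Let $R\in\mathcal F$, and let $C$ have its holes at $\bar u$. Then $p\circ C=R$ iff for every filling $\bar t$:

- if $\bar t\in p\circ C$, then $R^+(\bar t)$ has a close proof starting at $\bar u$, and
- if $\bar t\notin p\circ C$, then $R^-(\bar t)$ has a close proof starting at $\bar u$.

These conditions are clearly sufficient. Conversely, if $p\circ C=R$, then $R$ is realized at $\bar u$, and by Lemma 3 every proof starting there is close. So, by Lemma 5(ii), the condition $p\circ C=R$ is definable.

Now write $[q]=\beta(R_1,\dots,R_l)$, where $\beta$ is a Boolean combination and $R_j\in\mathcal F$ is the section of $[q]$ given by a ground substitution $\vartheta_j$. Then $p\circ C=[q]$ iff $p\circ C\vartheta_j=R_j$ for all $j$, and
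$$p\circ C=\beta(p\circ C\vartheta_1,\dots,p\circ C\vartheta_l).$$
All these conditions are definable. ∎

## 7 Applications to Word Relations and Tree Automorphisms

For $k=1$, terms are words, and the relations definable in WS1S are the *synchronous* ones. Our first application shows that, on words, no deterministic linear program gives a decidable proper extension of the theory treated in [8].

**Corollary 2.** Let $k=1$ and let $P$ be deterministic and linear. Then $\mathrm{WS1S}(P,\Pi)$ is decidable iff every relation of $\Pi$ is definable in WS1S. In particular, adding to WS1S any deterministic rational relation which is not synchronous gives an undecidable theory.

*Proof.* The 'if' part is clear. Suppose that the theory is decidable, so that the call graph of $P^\flat$ is narrow. Identify nodes with natural numbers. Let $a_0=0$, and let $a_{j+1}$ be the largest neighbour of a node in $[0,a_j]$. Put $A_0=\{0\}$ and $A_{j+1}=(a_j,a_{j+1}]$. These intervals are disjoint and connected.

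Each $v\in A_{j+1}$ has a neighbour in $A_j$. This is clear if $a_{j+1}=a_j+1$. Otherwise, some reachable call contains $a_{j+1}$ and a node $u\le a_j$. Trace these two arguments back to the initial call. In $P^\flat$ an argument moves by at most one position in each step. So some reachable call contains $v$ and a node $u'\le a_j$. Since $v>a_j$, the node $u'$ cannot lie in an interval before $A_j$.

By Lemma 4, the intervals have size at most some $b$. Every edge joins equal or consecutive intervals, so it has length at most $2b$. Lemma 5(ii), applied to the WS1S-definable graph $0<|u-v|\le 2b$, defines each relation of $\Pi$ in WS1S.

Finally, a deterministic multitape automaton with end markers is a deterministic linear program, with one predicate for each state and each nonempty set of unfinished tapes. ∎

Bergsträßer and Ganardi [2] showed that one can decide whether a deterministic rational relation is synchronous. Hence one can also decide whether adding it to WS1S preserves decidability. On trees the situation is different.

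An invertible Mealy automaton over $\{1,\dots,k\}$ has finitely many states. Each state $g$ acts on the nodes as a tree automorphism, by $g(iu)=g(i)\,g_i(u)$, where $g_i$ is again a state. For $\Sigma=\{\mathit{nil},\mathtt y,\mathtt n\}$, the induced action on terms is defined by the deterministic linear program $P$ with the clauses
$$p_g(\mathit{nil},\mathit{nil})\leftarrow\qquad\quad p_g(c(\bar X),c(\bar Y))\leftarrow\bigwedge_{i=1}^k p_{g_i}(X_i,Y_{g(i)})\qquad(c\in\{\mathtt y,\mathtt n\}).$$

**Corollary 3.** Let $S$ be a set of states and $\Pi=\{p_g\mid g\in S\}$. Then $\mathrm{WSkS}(P,\Pi)$ is decidable iff $S$ generates a finite group. Consequently, for some $k$, it is undecidable whether the extension of WSkS by given predicates of a deterministic linear program is decidable.

*Proof.* The call graph $G$ consists of the tree edges and the edges $\{u,g(u)\}$, for $g\in S$. It has bounded degree. If the group is finite, its orbits on nodes have bounded size. The unions of an orbit with its parent orbit are then the bags of a tree decomposition of bounded width, and Theorems 1 and 2 apply.

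Conversely, suppose that the theory is decidable. Each $[p_h]$ is the graph of a bijection of $\mathcal T$, so it is prime. If $(p_h;u,g(u))$ is reached from $p_g$, then $[p_h]$ is realized at $(u,g(u))$: take a term with a hole at $u$, and its image under $g$. By Theorem 3, $G$ is narrow.

Lemma 4, applied to the orbits of the successive prefixes of a node, shows that all orbits have size at most some $b$. A finitely generated group has finitely many homomorphisms into the symmetric group on $b$ points. Since our group acts faithfully, it is finite.

For the last assertion, take $S$ to be a singleton. Gillibert [9] constructed an automaton group in which it is undecidable whether a given product of generators has finite order, and an automaton for such a product is computable. ∎

For instance, read binary nodes as numbers, least significant digit first. Mirror image is then $x\mapsto -1-x$, and $x\mapsto -x$ is another finite state involution. Either one can be added to WS2S. Together they generate $x\mapsto x+1$, and the theory is undecidable.

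The last example shows that both hypotheses on $P$ in Theorems 4 and 5 are needed.

*Example 3.* Let $k=1$, and let $h$ be the morphism $\mathtt y\mapsto\mathtt{yn}$, $\mathtt n\mapsto\mathtt{ny}$. Let $\mathit{eq}(X,Y)$ be equality, and let $\mathit{pre}(X,Y)$ say that $Y$ is a prefix of $h(X)$. These relations and their complements $\mathit{neq}$ and $\mathit{npre}$ have deterministic linear programs. Consider the clauses:

1. $p(\mathtt y(X),\mathtt y(Y))\leftarrow \mathit{eq}(X,Y)\wedge \mathit{pre}(X,Y)$
2. $p'(\mathtt y(X),\mathtt y(Y))\leftarrow \mathit{neq}(X,Y)$
3. $p'(\mathtt y(X),\mathtt y(Y))\leftarrow \mathit{npre}(X,Y)$

The program for $p$ is deterministic but not linear. The program for $p'$ is linear but not deterministic.

Let $L$ be the set of words $w$ which are prefixes of $h(w)$. It consists of the prefixes of the Thue–Morse word and of its letterwise complement. Both $p$ and $p'$ are therefore definable in WS1S with the Thue–Morse predicate, which is decidable [4]. So the theories for $\Pi=\{p\}$ and $\Pi=\{p'\}$ are decidable.

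Each of these theories defines the nonregular language $\mathtt yL$. But on words, a unary predicate of a linear descending program defines a regular language. By Theorem 1, the strategy cannot terminate on a formula for $\mathtt yL$, whichever descending program is used to define $\Pi$.

## 8 Related Work and Conclusions

We have shown that, for deterministic linear programs in split form, the unfold/fold strategy can diverge only when no decision procedure for the theory exists.

The transformation rules and the treatment of one subformula at a time come from [8]. There, all arguments advance together, and termination follows because the number of variables and the height of the literals do not grow. Both can grow in our setting. Folding each block separately goes back to the elimination of unnecessary variables [13]. It is also used in [7] to remove data structures from Horn clauses, with a syntactic sufficient condition for termination. Limet and Salzer [12] describe tree relations by logic programs, and derive closure and decidability results from the termination of unfolding and definition introduction for particular classes of clauses. To our knowledge, no earlier condition for the termination of such a strategy has been shown to be necessary for decidability.

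Undecidable extensions of monadic theories by particular relations are classical [11, 16]. Bès [3] proved an analogue of Corollary 2 for relations which depend only on the cardinalities of their arguments. Separable sets of coordinates are studied in [5]. The idea that the heads of an automaton for a synchronous relation stay close, unless the tapes become independent, underlies the algorithm of [2].

The route from decidability through Seese's theorem to a finite description is that of Kuske and Lohrey [10] for Cayley graphs. In their setting a graph of bounded degree is given. Here it has to be defined from predicates on sets, which is the purpose of Lemma 6. Bartholdi [1] studies the monadic theories of Schreier graphs of automaton groups. Those graphs do not contain the edges of the underlying tree and, in contrast with Corollary 3, their theories can be decidable for infinite groups.

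We make no claim of efficiency: the method of Theorem 5 searches through all certificates, and already WS1S has nonelementary complexity. We leave open whether the split form is computable for every deterministic linear program, and how to classify the decidable extensions by programs which, as in Example 3, are not deterministic or not linear.
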